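\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\bA{{\mathbb A}}
\def\cA{{\mathcal A}}
\def\cP{{\mathcal P}}
\def\cR{{\mathcal R}}
\def\cD{{\mathcal D}}
\def\cM{{\mathcal M}}
\def\sP{{\mathsf P}}
\def\sK{{\mathsf K}}
\def\bfu{{\bf u}}
\def\bff{{\bf f}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title[Fractional powers of SPD matrices with few distinct shifts]
{Rational Solvers with Few Distinct Shifts for Linear Systems with Fractional Powers of SPD Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

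\begin{document}

\begin{abstract}
We study rational methods for the equation $\bA^\alpha\bfu=\bff$, $0<\alpha<1$, with a symmetric positive definite matrix $\bA$. The method of best uniform rational approximation (BURA) of $x^a$ on $[0,1]$, where $a=\beta-\alpha$ for an integer $\beta\ge1$ or $a=\alpha$, has error of order $e^{-2\pi\sqrt{ak}}$. It needs $k$ solves with $k$ different shifted matrices. We prove that $k$ exact solves with only $p\le k$ different shifted matrices give, in the same norms, the error $\exp(-\pi\sqrt{2a(k+p)}+O(k/p))$. We also prove lower bounds for rational functions chosen independently of the scaled matrix and the right-hand side. Together, the bounds determine the logarithm of the best error asymptotically for all $1\le p\le k$. As the tolerance $\varepsilon$ tends to zero, the number of matrices can be lowered from order $\ln^2(1/\varepsilon)$ to order $\ln(1/\varepsilon)$ if the number of solves is multiplied by any fixed factor above $2$. Neither this order nor the factor $2$ can be improved. If preparing a matrix costs a fixed number $\omega>1$ of solves, the total work of BURA is divided asymptotically by $(1+\omega)/2$.
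\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Let $\mathcal L$ be a self-adjoint, positive definite elliptic operator of second order on a bounded domain. Discretizing the spectral fractional diffusion problem $\mathcal L^\alpha u=f$, $0<\alpha<1$, leads to a fractional power of a large symmetric positive definite (SPD) matrix, see \cite{BP15}. That power is dense. It is therefore usually replaced by a rational function, whose application amounts to solving sparse shifted systems.

Such a computation has two costs. Each shifted matrix must first be prepared, by a Cholesky factorization or by the setup of an algebraic multigrid hierarchy. Then each right-hand side requires a solve. The preparation may cost much more than a solve, and its result must be stored if further right-hand sides are expected. This paper determines how the attainable accuracy depends jointly on the number of solves and the number of different matrices.

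\subsection{The algebraic problem}
Let $\bA$ be SPD with spectrum in $(0,\Lambda]$. Put $\cA=\bA/\Lambda$ and $\|{\bf v}\|^2_{\bA^\gamma}={\bf v}^T\bA^\gamma{\bf v}$ for $\gamma\in\R$. We seek $\bfu=\bA^{-\alpha}\bff$. Harizanov, Lazarov, Margenov, Marinov and Vutov \cite{HLMMV} fix an integer $\beta\ge1$, set $a=\beta-\alpha$, and compute
\begin{equation}\label{eq:method}
\bfu_r=\Lambda^{-\alpha}\cA^{-\beta}r(\cA)\bff ,
\end{equation}
where $r$ is the best uniform rational approximation (BURA) of type $(k,k)$ to $x^a$ on $[0,1]$. Their main estimate \cite[Lemma 2.3]{HLMMV} says that, for large $k$,
\begin{equation}\label{eq:old}
\|\bfu_r-\bfu\|_{\bA^\gamma}\le C_{\alpha,\beta}\,\Lambda^{a}\,e^{-2\pi\sqrt{ak}}\,\|\bff\|_{\bA^{\gamma-2\beta}} .
\end{equation}
Besides $\beta$ solves with $\cA$, the method involves $k$ shifted matrices, each used once.

\subsection{Overview of known results}
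The closest earlier work falls into three groups.

\begin{itemize}
\item[\bf A1] \emph{Simple poles.} Estimate \eqref{eq:old} rests on Stahl's theorem \cite{Stahl}: the BURA error is asymptotic to $4^{1+a}|\sin\pi a|\,e^{-2\pi\sqrt{ak}}$. For earlier bounds see \cite{Ganelius,Andersson}. The factor $\Lambda^a$ was removed in \cite{HLMMP} by taking $a=\alpha$ and
\begin{equation}\label{eq:method2}
\bfu_r=\lambda^{-\alpha}r(\lambda\bA^{-1})\bff ,
\end{equation}
with $\lambda>0$ a lower bound for the spectrum. Sinc quadrature \cite{BP15} and extension methods are also rational approximations \cite{Hof}. These methods, like those with clustered prescribed poles \cite{HHT}, use a number of different matrices of order $\ln^2(1/\varepsilon)$ to reach accuracy $\varepsilon$ uniformly in the condition number. For a fixed condition number the convergence is geometric, see e.g.\ \cite{BBL}.

\item[\bf A2] \emph{A fixed number of poles.} Lungu \cite{Lungu} studied the approximation of functions with an endpoint singularity when the number of distinct poles is fixed and the degree grows. For $x^a$ the rates are then algebraic. Repeated poles are common in rational Krylov methods. See \cite{BR} for Markov functions on a set separated from the singularities, \cite{MN} for fractional operators, and \cite{XZ} for the exponential.

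\item[\bf A3] \emph{Grouping of poles.} A cluster of poles can be replaced by one multipole expansion, as Lin, Lu, Car and E \cite{LLCE} did for the Fermi operator. The idea that logarithmically many multiple poles can suffice is thus not new. Such expansions do not identify the best exponent, and they give no lower bound.
\end{itemize}
To our knowledge, the best rate was not known when the number of distinct poles grows with the degree but is restricted to be smaller than it.

\subsection{Approach and contributions}
We allow $k$ shifted solves with at most $p$ different matrices. Theorem \ref{th:main} and Corollary \ref{cor:solver} replace the factor $C_{\alpha,\beta}e^{-2\pi\sqrt{ak}}$ in \eqref{eq:old} by
\[
\exp\Big(-\pi\sqrt{2a(k+p)}+C\,\frac kp\Big),\qquad 1\le p\le k .
\]
The case $p=k$ is \eqref{eq:old}. For $p\ge\sqrt k$ both the leading term and the order of the correction are sharp. The theorem also gives the exact exponent when $p$ is of order $\sqrt k$, and shows that the logarithm of the best error is asymptotic to $-4ap\ln(k/p^2)$ when $p=o(\sqrt k)$. The same results hold for \eqref{eq:method2}.

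The gain over BURA lies in the number of matrices and in the total work, see Corollary \ref{cor:cost}. If only solves are counted, the exponent in \eqref{eq:old} remains optimal. As in \eqref{eq:old}, solves are exact and $r$ does not depend on $\cA$ or $\bff$. All statements about optimality refer to this setting.

Section \ref{sec:strategy} states the results. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds by reducing both to an obstacle problem for a discrete potential on the line. The sum $k+p$ appears because a well placed pole of odd order is as effective as a pole of the next even order. The techniques that we borrow are credited where they are used.

\section{Solution strategy}\label{sec:strategy}

\subsection{The method and its error}
Throughout, $a>0$ is not an integer and $b=\lfloor a\rfloor$. We write $\cP_d$ for the real polynomials of degree at most $d$ and $\|\cdot\|$ for the maximum norm on $[0,1]$. The positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $a$. The notation $X\asymp Y$ means $cY\le X\le CY$.

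\begin{definition}
For integers $1\le p\le k$, the class $\cR_a(k,p)$ consists of the real rational functions $r=P/Q$ with
\[
Q(x)=\prod_{j=1}^p(x+t_j)^{m_j},\qquad t_j>0,\qquad \sum_{j=1}^p m_j\le k,\qquad \deg P\le\deg Q+b ,
\]
where the $m_j$ are nonnegative integers. We set
\[
E_a(k,p)=\inf\{\|x^a-r\|:\ r\in\cR_a(k,p)\}.
\]
\end{definition}

Clearly $E_a(k,p)\le1$, and $E_a$ is nonincreasing in both arguments. If $a=\beta-\alpha$, then $b=\beta-1$ and
\[
x^{-\beta}r(x)=\sum_{i=1}^\beta\frac{c_{0,i}}{x^i}+\sum_{j=1}^p\sum_{i=1}^{m_j}\frac{c_{j,i}}{(x+t_j)^i}.
\]
Hence \eqref{eq:method} takes $\beta$ solves with $\cA$ and $m_j$ solves with each SPD matrix $\cA+t_jI$. Likewise, for $a=\alpha$, formula \eqref{eq:method2} takes $m_j$ solves with each matrix $\bA+(\lambda/t_j)I$.

To describe the range $p\asymp\sqrt k$, let
\begin{equation}\label{eq:phi}
\phi(\tau)=2\sum_{j=0}^\infty\ln\coth\frac{(2j+1)\tau}{8},\qquad\tau>0 .
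\end{equation}
For a step function $\tau:[0,1]\to(0,\infty)$ put
\[
\sP(\tau)=\int_0^1\frac{dy}{\tau(y)},\qquad \sK(\tau)=\int_0^1\frac{y\,dy}{\tau(y)\,\phi(\tau(y))},
\]
and define, with the supremum over all such step functions,
\[
\Theta(s)=\sup_\tau\,\min\big\{s/\sP(\tau),\ \sK(\tau)^{-1/2}\big\},\qquad s>0 .
\]
This function does not depend on $a$. We will see that $\tau\phi(\tau)\le\pi^2$, so $0<\Theta(s)\le\pi\sqrt2$. In the proofs, $\tau$ is the local spacing of the shifts on a logarithmic scale.

\begin{theorem}\label{th:main}
Let $a>0$ be a noninteger. There are $c,C>0$, depending only on $a$, such that the following statements hold.
\begin{enumerate}
\item[(i)] For all $1\le p\le k$, with $m=\min\{k/p,\sqrt k\}$,
\[
c\,e^{cm}\le e^{\pi\sqrt{2a(k+p)}}\,E_a(k,p)\le e^{Cm}.
\]
\item[(ii)] If $k\to\infty$ and $p\sqrt{a/k}\to s\in(0,\infty)$, then
\[
\ln E_a(k,p)=-\big(\Theta(s)+o(1)\big)\sqrt{ak}.
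\]
\item[(iii)] For all $1\le p\le\sqrt k$,
\[
\Big(c\,\frac{p^2}{k}\Big)^{4ap}\le E_a(k,p)\le\Big(C\,\frac{p^2}{k}\ln\frac{ek}{p^2}\Big)^{4ap}.
\]
\end{enumerate}
The statements remain true if $Q$ is allowed to be any real polynomial of degree at most $k$ that has no zero in $[0,1]$ and at most $p$ distinct zeros in the closed upper half-plane.
\end{theorem}

\begin{corollary}\label{cor:solver}
Let $0<\alpha<1$, let $\beta\ge1$ be an integer, and let $a=\beta-\alpha$. For all $1\le p\le k$ there is $r\in\cR_a(k,p)$ such that \eqref{eq:method} satisfies
\[
\|\bfu_r-\bfu\|_{\bA^\gamma}\le\Lambda^{a}\,e^{-\pi\sqrt{2a(k+p)}+Ck/p}\,\|\bff\|_{\bA^{\gamma-2\beta}}
\]
for every SPD matrix with spectrum in $(0,\Lambda]$, every $\bff$ and every $\gamma\in\R$. There is also $r\in\cR_\alpha(k,p)$ such that \eqref{eq:method2} satisfies
\[
\|\bfu_r-\bfu\|_{\bA^\gamma}\le\lambda^{-\alpha}\,e^{-\pi\sqrt{2\alpha(k+p)}+Ck/p}\,\|\bff\|_{\bA^{\gamma}}
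\]
whenever the spectrum lies in $[\lambda,\infty)$.
\end{corollary}

\begin{proof}
The two errors equal $\Lambda^a\big(r(\cA)-\cA^a\big)\bA^{-\beta}\bff$ and $\lambda^{-\alpha}\big(r(\lambda\bA^{-1})-(\lambda\bA^{-1})^\alpha\big)\bff$. Expand them in eigenvectors of $\bA$, choose $r$ within a factor $2$ of the infimum, and use Theorem \ref{th:main}(i).
\end{proof}

Matrices of size one show that, for a given $r$, the best constant in these estimates is exactly the scalar error. Hence the lower bounds of Theorem \ref{th:main} are lower bounds for the worst-case error of the solvers.

\subsection{Number of matrices and total work}
Let $T=\ln(1/\varepsilon)$ and $k_B=T^2/(4\pi^2a)$. By Stahl's theorem, BURA needs degree $(1+o(1))k_B$ to reach the scalar error $\varepsilon$. In the next statement the constants may also depend on $q$ and $\omega$.

\begin{corollary}\label{cor:cost}
Let $\varepsilon\to0$.
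\begin{enumerate}
\item[(a)] Fix $q>1$ and let $k=\lfloor qk_B\rfloor$. The least $p$ with $E_a(k,p)<\varepsilon$ satisfies
\[
p=(2-q)k_B+O(T)\ \text{ if } q<2,\qquad p\asymp T^{3/2}\ \text{ if } q=2,\qquad p\asymp T\ \text{ if } q>2 .
\]
\item[(b)] Fix $\omega\ge0$ and let $W_\omega=\min\{k+\omega p:\ 1\le p\le k,\ E_a(k,p)<\varepsilon\}$. Then
\[
W_\omega=(1+\omega)k_B+O(T)\ \text{ if }\omega\le1,\qquad W_\omega-2k_B\asymp T^{3/2}\ \text{ if }\omega>1 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{th:main}(i), only pairs with $k\asymp T^2$ need be considered. For these,
\[
\pi\sqrt{2a(k+p)}-T=\frac{2\pi^2a\,(k+p-2k_B)}{\pi\sqrt{2a(k+p)}+T},
\]
the denominator is of order $T$, and $m\asymp\min\{T^2/p,T\}$. Therefore the first of the conditions
\[
k+p\ge2k_B+CT^3/p,\qquad k+p\ge2k_B+c\min\{T^3/p,T^2\}-CT
\]
is sufficient for $E_a(k,p)<\varepsilon$, and the second is necessary. This proves (a), except for the bound $p\ge cT$ when $q>2$. That bound follows from Theorem \ref{th:main}(iii), which gives $\ln E_a(k,p)=o(T)$ if $p=o(T)$.

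If $\omega\le1$, then $k+\omega p\ge\frac{1+\omega}2(k+p)$, with equality for $p=k$. This gives the first formula in (b). If $\omega>1$, the necessary condition gives, for large $T$,
\[
k+\omega p-2k_B\ge(\omega-1)p+c\min\{T^3/p,T^2\}-CT\ge cT^{3/2}.
\]
The sufficient condition holds for $p=\lceil T^{3/2}\rceil$ and $k=\lceil2k_B+CT^{3/2}\rceil$.
\end{proof}

Suppose that preparing a matrix costs $\omega$ solves. BURA then costs $(1+o(1))(1+\omega)k_B$. By (b), this is asymptotically optimal exactly when $\omega\le1$. For $\omega>1$ it exceeds the optimum by the factor $(1+\omega)/2$.

\begin{remark}
The constant spacing $\tau=2$ has $\phi(2)=4.241\ldots$ and $\pi^2/\phi(2)<2.33$. By Theorem \ref{th:main}(ii), $(1+o(1))T/(2a)$ matrices and $2.33\,k_B$ solves suffice for small $\varepsilon$. Consider scheme \eqref{eq:method2} on a mesh of size $h$, with $\varepsilon=h^{2\alpha}$. The number of matrices then drops asymptotically from $\alpha\pi^{-2}|\ln h|^2$ to $|\ln h|$.
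\end{remark}

\section{Rational approximation of $x^a$ with multiple poles}\label{sec:upper}

\subsection{Theoretical background}
Let $g(s)=\ln\coth(|s|/4)$. For $s>0$ we have $g(s)=2\sum_{l\text{ odd}}e^{-ls/2}/l$ and $g'(s)=-1/(2\sinh(s/2))$. Hence, for $s>0$ and $d\ge0$,
\begin{equation}\label{eq:g}
g(s)\ge2e^{-s/2},\qquad g(s+d)\le e^{-d/2}g(s),\qquad 0<-g'(s)\le\frac1s,\qquad0<g''(s)\le\frac C{s^2}.
\end{equation}
Termwise integration gives
\begin{equation}\label{eq:ghat}
\int_\R g(s)e^{-i\xi s}\,ds=\frac{\pi\tanh\pi\xi}{\xi},\qquad\int_\R g(s)\,ds=\pi^2 .
\end{equation}
The \emph{potential} of a positive measure $\mu=\sum_jn_j\delta_{v_j}$ on $\R$ is
\[
U(v)=\sum_jn_j\,g(v-v_j).
\]
It is convex between atoms. By convexity and symmetry, the potential of unit atoms on a lattice of spacing $\tau$ is smallest at the midpoints, where it equals $\phi(\tau)$ from \eqref{eq:phi}. The function $\phi$ decreases continuously from $\infty$ to $0$, and $\phi(\tau)\le Ce^{-\tau/4}$ for $\tau\ge1$. The midpoint rule for convex functions gives $\tau\phi(\tau)\le\pi^2$.

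Potentials enter through the substitution
\begin{equation}\label{eq:z}
x=\frac1{1-z^2},
\end{equation}
which maps $\re z>0$ conformally onto the complement of $[0,1]$ in the extended plane. The imaginary axis goes to $(0,1]$, and $(0,1)$ goes to $(1,\infty)$. The point $z=e^{v/2}$, $v>0$, goes to $x=-t$ with $t=1/(e^v-1)$. If $z_j=e^{v_j/2}$, then $|z-z_j|/(z+z_j)=e^{-g(v-v_j)}$.

We also need Hermite's formula. Let $G\in\cP_n$ and $d=n+b$. Let $\Pi$ be a real polynomial of degree $d+1$ with all zeros in $[0,\infty)$ and at most a simple zero at $0$. If $P\in\cP_d$ interpolates $x^aG$ at these zeros, then
\begin{equation}\label{eq:hermite}
x^aG(x)-P(x)=-\Pi(x)\,\frac{\sin\pi a}{\pi}\int_0^\infty\frac{G(-t)\,t^a}{\Pi(-t)}\,\frac{dt}{x+t},\qquad x>0 .
\end{equation}
This is Cauchy's formula for $(x^aG-P)/\Pi$ in the plane cut along $(-\infty,0]$. That function is $O(|x|^{a-b-1})$ at infinity and $O(|x|^{\min\{a,1\}-1})$ at $0$. In particular, for distinct positive nodes $x_0,\dots,x_{d+1}$, the divided difference of $x^aG$ is
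\begin{equation}\label{eq:dd}
[x_0,\dots,x_{d+1}](x^aG)=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{G(-t)\,t^a\,dt}{\prod_i(-t-x_i)} .
\end{equation}

\subsection{Poles of even order}
In this subsection and the next, $n_1,\dots,n_N$ are positive even integers, $n=\sum_jn_j$, $d=n+b$, and
\[
Q_\theta=\prod_{j=1}^Nl_j^{\,n_j},\qquad l_j(x)=\theta_jx+1-\theta_j,\qquad\theta\in[0,1]^N .
\]
Thus $Q_\theta\in\cP_n$ and $Q_\theta\ge0$ on $\R$. The first lemma uses the classical device of interpolating at the zeros of a Chebyshev--Markov fraction. For related bounds in terms of Blaschke products see \cite{Andersson,BR,BBL}.

\begin{lemma}\label{l:even}
Let $L\ge1$, and let $v_1,\dots,v_N$ be real numbers, not necessarily distinct. Suppose that the potential of $\sum_jn_j\delta_{v_j}$ satisfies
\begin{equation}\label{eq:obstacle}
U(v)\ge1+a(L-v),\qquad0\le v\le L .
\end{equation}
Then $\|x^a-P/Q_\theta\|\le Ce^{-aL}$ for some $\theta\in[0,1)^N$ and $P\in\cP_d$.
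\end{lemma}

\begin{proof}
Moving each $v_j$ to the nearest point of $[0,L]$ preserves \eqref{eq:obstacle}, so we assume $v_j\in[0,L]$. Put $z_j=e^{v_j/2}$ and $\theta_j=1-z_j^{-2}$. By \eqref{eq:z}, $l_j=x(1-z^2/z_j^2)$ and $1=x(1-z^2)$. Add $z_0=1$ and $n_0=b$, and define
\[
B(z)=\prod_{j=0}^N\Big(\frac{z-z_j}{z+z_j}\Big)^{n_j},\qquad D=\frac{xz}{2}\Big(\frac1{B(z)}-B(z)\Big),\qquad \Sigma=\sum_{j=0}^Nn_jz_j .
\]
Up to a nonzero constant, $\Pi=DQ_\theta$ equals
\[
x^{d+1}\cdot z\Big[\prod_{j=0}^N(z+z_j)^{2n_j}-\prod_{j=0}^N(z-z_j)^{2n_j}\Big].
\]
The second factor is a polynomial of exact degree $d$ in $z^2=1-1/x$. It has no zero with $\re z>0$, and in particular none at $z=1$. So $\Pi$ is a polynomial in $x$ of degree $d+1$, with all zeros in $[0,1]$ and a simple zero at $0$. By \eqref{eq:hermite} with $G=Q_\theta$,
\begin{equation}\label{eq:err}
\Big|x^a-\frac{P(x)}{Q_\theta(x)}\Big|\le\frac1\pi\int_0^\infty\Big|\frac{D(x)}{D(-t)}\Big|\,\frac{t^a\,dt}{x+t}.
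\end{equation}

For $0<x<1$ we have $z=iy$ with $y>0$, and $B=\exp\big(2i\sum_jn_j\arctan(z_j/y)\big)$. Hence
\[
|D(x)|\le\min\{\sqrt x,\ 2\Sigma x\}.
\]
For $t=1/(e^v-1)$ and $z=e^{v/2}$ we have $tz=\sqrt{t(1+t)}$ and
\[
|D(-t)|=tz\,\sinh\big(U(v)+b\,g(v)\big).
\]

If $v\ge L$, then \eqref{eq:g} gives $U(v)+bg(v)\ge2\Sigma/z$, so $|D(x)/D(-t)|\le x/t$. This range contributes at most $\int_0^{1/(e^L-1)}t^{a-1}dt\le Ce^{-aL}$ to \eqref{eq:err}.

If $v\le L$, we use \eqref{eq:obstacle}, the inequality $\sinh y\ge e^{y-1}$ for $y\ge1$, and $e^{g(v)}\ge\max\{1,t\}$. They give
\[
|D(-t)|\ge e^{aL}\sqrt{t(1+t)}\,\Big(\frac t{1+t}\Big)^a\max\{1,t\}^b .
\]
This range therefore contributes at most
\[
2^ae^{-aL}\Big(\int_0^1\frac{\sqrt x\,dt}{\sqrt t\,(x+t)}+\int_1^\infty t^{a-b-2}\,dt\Big)\le Ce^{-aL}.\qedhere
\]
\end{proof}

\subsection{Lowering the order of every pole}
Optimizing the positions of the poles saves one solve for each matrix. The mechanism is known from Tur\'an's quadrature \cite{Turan} and from monosplines with free multiple knots \cite{Braess}. We prove the version needed here.

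\begin{lemma}\label{l:odd}
For all $\theta\in[0,1)^N$ and $P\in\cP_d$ we have $E_a(n-N,N)\le\|x^a-P/Q_\theta\|$.
\end{lemma}

\begin{proof}
Fix $0<\delta<1$ and minimize $\max_{[\delta,1]}|x^a-P/Q_\theta|$ over $\theta\in[0,1]^N$ and $P\in\cP_d$. Since $\delta^n\le Q_\theta\le1$ on $[\delta,1]$, the minimum is attained. From now on $(\theta,P)$ is a minimizer, $Q=Q_\theta$, $r=P/Q$ and $e=x^a-r$. We show that $r\in\cR_a(n-N,N)$. The function $r(\delta+(1-\delta)x)$ then lies in the same class, and the lemma follows as $\delta\to0$.

\emph{Step 1: the extremal points.} By \eqref{eq:dd}, no divided difference of order $d+1$ of $x^aQ$ at positive nodes vanishes. So for each constant $\zeta$ the function $Q(e-\zeta)=x^aQ-(P+\zeta Q)$ has at most $d+1$ positive zeros. By Chebyshev's theorem, $e$ attains its maximal modulus $\mathcal E>0$ with alternating signs at some points $x_0<\dots<x_{d+1}$ of $[\delta,1]$.

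There is no other extremal point. Otherwise we would have $d+3$ extremal points with $d+2$ gaps between them. In at least $d+1$ gaps $e$ takes every value in $(-\mathcal E,\mathcal E)$, and in the remaining gap it takes some such value $\zeta$. Then $e-\zeta$ would have $d+2$ zeros.

\emph{Step 2: the optimality condition.} Let $\cD(F)=\sum_i\kappa_iF(x_i)$ be the divided difference at $x_0,\dots,x_{d+1}$, with its sign chosen so that $\kappa_ie(x_i)>0$ for all $i$. For $G\in\cP_n$ put $\cM(G)=\cD(rG)$. Then $\cM(Q)=\cD(P)=0$. By \eqref{eq:dd},
\[
\cM(G)=\cD(x^aG)-\cD(eG)=\int_0^\infty G(-t)\,\nu(t)\,dt-\sum_i\kappa_ie(x_i)\,G(x_i),
\]
where $\nu$ has constant sign. Since $\cM(Q)=0$, this sign is positive. Thus
\begin{equation}\label{eq:neg}
\cM(G)<0\quad\text{if }G\not\equiv0,\quad G\le0\text{ on }(-\infty,0),\quad G\ge0\text{ on }[\delta,1].
\end{equation}

Call $G$ \emph{admissible} if $Q_{\theta(\epsilon)}=Q+\epsilon G+o(\epsilon)$ as $\epsilon\downarrow0$ for some $\theta(\epsilon)\in[0,1]^N$. We claim that then $\cM(G)\ge0$. If not, $\rho=-\cM(G)/\cD(Qe)$ is positive and $\cD(rG+\rho Qe)=0$. Hence some $H\in\cP_d$ equals $rG+\rho Qe$ at all the $x_i$. Now
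\[
x^a-\frac{P+\epsilon H}{Q_{\theta(\epsilon)}}=e+\epsilon\,\frac{rG-H}{Q}+o(\epsilon)
\]
uniformly on $[\delta,1]$, and $(rG-H)/Q=-\rho e$ at every extremal point. The maximal error therefore decreases for small $\epsilon$, which contradicts minimality.

\emph{Step 3: the poles.} If $\theta_j=0$, then $(x-1)Q$ is admissible. But $\cM((x-1)Q)=\cM(xQ)<0$ by \eqref{eq:neg}. If $\theta_j=1$, then $(1-x)Q/x$ is admissible, but $\cM((1-x)Q/x)=\cM(Q/x)<0$. Hence $0<\theta_j<1$, and $l_j$ has a zero $-t_j<0$. Both of $\pm(x-1)Q/l_j$ are now admissible. Together with $\cM(Q)=0$ this yields
\begin{equation}\label{eq:stat}
\cM(l\,Q/l_j)=0\qquad\text{for all }l\in\cP_1 .
\end{equation}

Suppose that $\theta_i=\theta_j$ with $i\ne j$. Replacing these two numbers by $\theta_i+\sqrt\epsilon/n_i$ and $\theta_j-\sqrt\epsilon/n_j$ multiplies $Q$ by
\[
1-\frac\epsilon2\Big(\frac1{n_i}+\frac1{n_j}\Big)\frac{(x-1)^2}{l_j^2}+O(\epsilon^{3/2}).
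\]
So $G=-(x-1)^2Q/l_j^2$ is admissible. Write $-(x-1)^2=\zeta x+l\,l_j$ with $\zeta=(1+t_j)^2/t_j>0$ and $l\in\cP_1$. By \eqref{eq:stat} and \eqref{eq:neg}, $\cM(G)=\zeta\,\cM(xQ/l_j^2)<0$, a contradiction. Thus the $t_j$ are distinct.

Finally, \eqref{eq:stat} with $l=1$ reads $0=\cD(P/l_j)=P(-t_j)\,\cD(1/l_j)$, and $\cD(1/l_j)\ne0$. So $P$ is divisible by $l_1\cdots l_N$. Cancelling this factor shows that $r\in\cR_a(n-N,N)$.
\end{proof}

Lemmas \ref{l:even} and \ref{l:odd} together show that
\begin{equation}\label{eq:suff}
\text{condition \eqref{eq:obstacle} implies}\quad E_a(n-N,N)\le Ce^{-aL}.
\end{equation}
For $L<1$ this bound is trivial, because $E_a\le1$.

\subsection{Choice of the poles}
The next lemma extends a discretization of Ganelius' type \cite{Ganelius} to heavy atoms. As in \cite{Totik}, the atoms are placed at centres of mass.

\begin{lemma}\label{l:disc}
Let $n\ge2p$ be even and $L_0=\pi\sqrt{2n/a}$. There are positive even integers $n_1,\dots,n_p$ with sum $n$, and points $v_j>0$, whose potential satisfies
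\[
U(v)\ge a(L_0-v)-Cn/p\qquad\text{for all }v\ge0 .
\]
\end{lemma}

\begin{proof}
Choose the $n_j$ to differ from each other by at most $2$, so that $n/(2p)\le n_j\le2n/p$. We use the variable $u\ge0$ defined by $\cosh(u/2)=e^{v/2}$. Then $u\le v+\ln4$. The identity
\[
\tanh\frac{u-u_j}4\,\tanh\frac{u+u_j}4=\frac{\cosh(u/2)-\cosh(u_j/2)}{\cosh(u/2)+\cosh(u_j/2)}
\]
gives $g(v-v_j)=g(u-u_j)+g(-u-u_j)$.

The density $\rho(w)=a\pi^{-2}\max\{L_0-|w|,0\}$ has mass $n$ on $[0,L_0]$. By \eqref{eq:ghat},
\begin{equation}\label{eq:cont}
(g*\rho)(u)\ge\frac a{\pi^2}\int_\R g(s)\,(L_0-u-|s|)\,ds=a(L_0-u)-C .
\end{equation}
Cut $[0,L_0]$ into intervals $I_1,\dots,I_p$ of masses $n_1,\dots,n_p$, numbered from right to left. Let $u_j$ be the centre of mass of $I_j$ and $\ell_j$ its length. Since $[L_0-y,L_0]$ has mass $n(y/L_0)^2$, we have $\ell_j\asymp L_0/\sqrt{pj}$.

For any real $u$ put $d_j=\dist(u,I_j)$ and
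\[
\Delta_j(u)=\int_{I_j}\big(g(u-w)-g(u-u_j)\big)\rho(w)\,dw .
\]
If $d_j\ge\ell_j$, Taylor's formula at $u_j$ and \eqref{eq:g} give $\Delta_j\le Cn_j\ell_j^2/d_j^2$. If $d_j<\ell_j$, the difference in the integrand is at most $\ln^+(2\ell_j/|u-w|)$ by \eqref{eq:g}. Also $\rho\le2n_j/\ell_j$ on $I_j$, because $\rho$ is linear and nonnegative there. So $\Delta_j\le8n_j$ in this case.

Let $I_i$ be an interval nearest to $u$. For $|j-i|\ge2$ we have $d_j\ge c|j-i|L_0/\sqrt{p\max\{i,j\}}$, and thus
\[
\frac{\ell_j^2}{d_j^2}\le C\,\frac{\max\{i,j\}}{j\,(j-i)^2}\le C\Big(\frac1{(j-i)^2}+\frac1{j^2}\Big).
\]
It follows that $\sum_j\Delta_j(u)\le Cn/p$ for all real $u$. Since
\[
U(v)=(g*\rho)(u)-\sum_j\Delta_j(u)-\sum_j\Delta_j(-u),
\]
the lemma follows from \eqref{eq:cont}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:main}]
(i) Let $n$ be the largest even integer not exceeding $k+p$. By Lemma \ref{l:disc}, condition \eqref{eq:obstacle} holds with $N=p$ and $L=L_0-Ck/p$. Since $n-p\le k$ and $aL_0\ge\pi\sqrt{2a(k+p)}-C$, \eqref{eq:suff} gives the bound with $k/p$ in place of $m$. The bound with $\sqrt k$ in place of $m$ follows from $E_a\le1$.

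(ii) Let $\tau$ be a step function and $0<\vartheta<\min\{s/\sP(\tau),\sK(\tau)^{-1/2}\}$. Partition $[0,1]$ into intervals $Y_i$, with right ends $y_i$, on which $\tau=\tau_i$ is constant. Take the partition so fine that
\[
\vartheta^2\sum_i\frac{y_i|Y_i|}{\tau_i\phi(\tau_i)}<1 .
\]
Put $L=\vartheta\sqrt{k/a}$ and $I_i=\{L(1-y):y\in Y_i\}$. For each $i$, place an atom at every point of $\tau_i\Z$ within distance $\sqrt L$ of $I_i$. Its weight is the least even integer not below $(2+aLy_i)/\phi(\tau_i)$.

The whole lattice would have potential at least $2+aLy_i$. The omitted lattice points contribute $O(Le^{-\sqrt L/2})$ on $I_i$. Hence \eqref{eq:obstacle} holds for large $k$. For large $k$ we also have
\[
N=(1+o(1))L\,\sP(\tau)\le p,\qquad n=(1+o(1))\,aL^2\sum_i\frac{y_i|Y_i|}{\tau_i\phi(\tau_i)}\le k .
\]
By \eqref{eq:suff}, $E_a(k,p)\le Ce^{-\vartheta\sqrt{ak}}$. Here $\vartheta$ can be taken arbitrarily close to $\Theta(s)$.

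(iii) Let $R=\ln(k/p^2)\ge0$ and define the number $\tau$ by $e^{-\tau/4}=(2+4a)(1+R)p^2/k$. We must show $E_a(k,p)\le e^{-ap\tau+Cp}$, which is trivial if $\tau<1$. Otherwise $k\ge2p$ and $\tau\le4R$. Put $L=p\tau$, $v_j=(j-\frac12)\tau$ and $n_j=2\lfloor k/(2p)\rfloor\ge k/(2p)$ for $1\le j\le p$. On $[0,L]$, by \eqref{eq:g},
\[
U\ge\frac k{2p}\,g(\tau/2)\ge\frac kp\,e^{-\tau/4}=(2+4a)(1+R)p\ge1+aL .
\]
Now \eqref{eq:suff} applies.
\end{proof}

\begin{remark}
If complex shifts are available and a complex solve counts as one solve, then $k+p$ can be replaced by $2k$ in Corollary \ref{cor:solver}. Indeed, Lemmas \ref{l:disc} and \ref{l:even} with $n=2k$ give $P/Q_\theta$ with error at most $e^{-2\pi\sqrt{ak}+Ck/p}$. Replacing each $l_j^2$ by $l_j^2+\epsilon^2x^2$ changes the error arbitrarily little. The $2k$ poles then form at most $p$ distinct conjugate pairs, and for real data only one pole of each pair needs to be treated. In this model the exponent of \eqref{eq:old} is kept asymptotically, with the same number of solves, whenever $p/\sqrt k\to\infty$.
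\end{remark}

\section{Limits of accuracy}\label{sec:lower}

\subsection{A necessary condition}
In this section $r=P/Q$ belongs to the wider class described at the end of Theorem \ref{th:main}. We test the error against a Blaschke product that does not change sign on the branch cut. This is a standard way to obtain lower bounds for Markov functions, cf.\ \cite{Andersson}. The point here is that at most $p$ extra zeros remove all sign changes.

\begin{lemma}\label{l:nec}
There is a constant $C_0$, depending only on $a$, with the following property. Define $L$ by $e^{-aL}=C_0\|x^a-r\|$. Then there is a measure $\mu$, with at most $p$ atoms and mass at most $k+p$, whose potential satisfies
\begin{equation}\label{eq:mean}
\int_w^{w+1}e^{a(L-v)-U(v)}\,dv\le1\qquad\text{for all }w\ge0 .
\end{equation}
Moreover, for each integer $J\ge1$ there is $C_J$, depending only on $a$ and $J$, such that
\begin{equation}\label{eq:point}
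U(v)\ge\frac J{J+1}\,a(L-v)-C_J\qquad\text{for all }v\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Under \eqref{eq:z} the distinct zeros of $Q$ become points $z_j$ with $\re z_j>0$. Let $n_j$ be the multiplicity of the $j$th zero, increased by one if that zero is real and has odd multiplicity. Then $\sum_jn_j\le k+p$. The function
\[
B(z)=\Big(\frac{z-1}{z+1}\Big)^{b+1}\prod_j\Big(\frac{z-z_j}{z+\bar z_j}\Big)^{n_j}
\]
has modulus $1$ on the imaginary axis. It is real on $(0,\infty)$ and nonnegative on $(1,\infty)$.

For $\zeta>0$ consider
\[
F(z)=\big(x^a-r(x)\big)B(z)\,\frac{\zeta}{(z+\zeta)^2}.
\]
It is holomorphic in the first quadrant, continuous up to the boundary, and $O(|z|^{-2})$ at infinity. So its integrals along the two boundary rays are equal. The integral along the imaginary ray has modulus at most $\frac\pi2\|x^a-r\|$. On the real ray, only the term $x^a$ with $z>1$ contributes to $\im F$. With $z=e^{v/2}$, $\zeta=e^{w/2}$ and $t=1/(e^v-1)$ we obtain
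\[
|\sin\pi a|\int_0^\infty\frac{t^aB(e^{v/2})\,dv}{8\cosh^2((v-w)/4)}\le\frac\pi2\,\|x^a-r\| .
\]
Here $t\ge e^{-v}$, and by the triangle inequality
\[
\Big|\frac{z-z_j}{z+\bar z_j}\Big|\ge\frac{\big|z-|z_j|\big|}{z+|z_j|}=e^{-g(v-2\ln|z_j|)} .
\]
Restrict the integral to $[w,w+1]$ with $w\ge1$, where the first factor of $B$ is bounded below. After translating $v$ by $1$ we get \eqref{eq:mean} for $\mu=\sum_jn_j\delta_{v_j}$ with $v_j=2\ln|z_j|-1$. Conjugate zeros give the same point $v_j$, so there are at most $p$ atoms.

The function $S(v)=\prod_j\tanh^{n_j}((v-v_j)/4)$ is holomorphic and bounded by $1$ for $|\im v|<\pi$, and $|S|=e^{-U}$ on $\R$. By Cauchy's estimate, on $[w,w+\eta]$ it differs from its Taylor polynomial of degree $J-1$ by at most $\eta^J$. Let $\epsilon=\int_w^{w+1}|S|\,dv\le1$. Equivalence of norms on $\cP_{J-1}$ gives
\[
|S(w)|\le C_J\big(\epsilon/\eta+\eta^J\big),\qquad0<\eta\le1 .
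\]
Take $\eta=\epsilon^{1/(J+1)}$. Since $\epsilon\le e^{-a(L-w-1)}$ by \eqref{eq:mean}, this proves \eqref{eq:point}.
\end{proof}

\subsection{Optimality of equal spacing and equal multiplicities}
For equal weights on a circle, an inequality of the following kind is due to Hardin, Kendall and Saff \cite{HKS}. We need arbitrary weights. The proof adapts Dubinin's dissymmetrization \cite{Dubinin}.

\begin{lemma}\label{l:equal}
Let $\mu$ consist of at most $N$ atoms with positive real weights of total mass at most $M$. If $U\ge V$ on an interval of length $\ell>0$, then
\[
V\le\frac MN\,\phi\Big(\frac\ell N\Big).
\]
\end{lemma}

\begin{proof}
Replace $\mu$ by the sum of its translates by $\ell\Z$. The potential is now periodic and at least $V$ everywhere. By adding arbitrarily small atoms and passing to the limit, we may assume exactly $N$ atoms per period. We may also assume that their mass is $M$ and that $V>0$. Define $\tau$ by $(M/N)\phi(\tau)=V$, and put $\eta=\pi M/N$. We must prove $\ell\le N\tau$.

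\emph{Step 1: a conformal map.} The formula $g(v)=-\ln|\tanh(v/4)|$ extends $U$ to a positive harmonic function in the strip $0<\im v<\pi$, vanishing on $\im v=\pi$. Let $\Psi=U+iy$ be holomorphic in the strip. Then
\[
\Psi'(v)=-\sum_j\frac{n_j}{2\sinh((v-v_j)/2)}
\]
has positive imaginary part. The strip is convex, so $\Psi$ is injective. On the real axis, $y$ is constant between atoms and jumps by $\pi n_j$ at $v_j$. Hence $\Psi(v+\ell)=\Psi(v)+iN\eta$.

Denote the successive values of $y$ on the real axis by $y_j$, $j\in\Z$. Then $y_{j+N}=y_j+N\eta$. Start the numbering at an index where $y_j-j\eta$ is largest, and normalize $y_0=0$. Then $y_j\le j\eta$ for all $j$, and $y_N=N\eta$.

\emph{Step 2: the regular configuration.} Let $\Psi_0$ be the corresponding map for atoms of weight $M/N$ at the points $(j+\frac12)\tau$, normalized by $\Psi_0(0)=V$. By symmetry, $\im\Psi_0$ equals $0$ on $\re v=0$ and $\eta/2$ on $\re v=\tau/2$. So $\Psi_0$ maps the rectangle $(0,\tau/2)\times(0,\pi)$ conformally onto the half-strip $(0,\infty)\times(0,\eta/2)$. The lower side of the rectangle goes to the ray $\{U\ge V,\ y=0\}$, and the upper side to $\{U=0\}$.

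The function $w_0(U,y)=\im\Psi_0^{-1}(U+iy)$ is continuous on the closed half-strip. It is smooth at all points with $U>0$ except $(V,0)$. It vanishes on the ray and equals $\pi$ for $U=0$. Its Dirichlet integral is the area $\pi\tau/2$ of the rectangle.

\emph{Step 3: folding.} We construct a continuous piecewise linear function $\sigma:[0,N\eta]\to[0,\eta/2]$ with slopes $\pm1$. It will vanish at $y_0,\dots,y_N$ and take almost every value exactly $2N$ times.

Start from $\sigma(y)=\dist(y,\eta\Z)$. Let $1\le j\le N-1$, and suppose that $\sigma$ vanishes at $y_0,\dots,y_{j-1}$ and has not been changed on $[(j-\frac12)\eta,N\eta]$. The function
\[
s\mapsto\sigma(y_j-s)-\sigma(j\eta+s)
\]
is nonnegative at $s=0$ and nonpositive at $s=\min\{y_j-y_{j-1},\eta/2\}$. Take a zero $s$ between these points, and reflect the graph of $\sigma$ over $[y_j-s,j\eta+s]$ in the midpoint of that interval. This preserves continuity and the distribution of values, and it makes $\sigma(y_j)=0$. It changes nothing on $[0,y_{j-1}]$ or on $[(j+\frac12)\eta,N\eta]$. After $N-1$ steps $\sigma$ is as required. Extend it with period $N\eta$.

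\emph{Step 4: comparison of energies.} Put $w(v)=w_0\big(U(v),\sigma(y(v))\big)$. This function is continuous on the closed strip away from the atoms. It is locally Lipschitz in the open strip, except at finitely many points per period. It vanishes on the real axis, because $U\ge V$ and $\sigma(y)=0$ there, and it equals $\pi$ on $\im v=\pi$.

The Cauchy--Schwarz inequality on vertical segments shows that the Dirichlet integral of $w$ over one period is at least $\pi\ell$. By conformal invariance and the injectivity of $\Psi$, the same integral is at most
\[
\int_0^{N\eta}\!\!\int_0^\infty|\nabla w_0|^2\big(U,\sigma(y)\big)\,dU\,dy=2N\cdot\frac{\pi\tau}2 .
\]
Hence $\ell\le N\tau$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{th:main}}
Let $L$, $\mu$ and $U$ be as in Lemma \ref{l:nec}. In each case we bound $L$ from above.

\smallskip
(i) Put $L_0=\pi\sqrt{2(k+p)/a}$. We must show $L\le L_0-cm+C$. Since $m\le\sqrt k$, we may assume $L\ge L_0/2$. Let $W(v)=U(v)-a(L-v)$ for $v\in\R$. The negative part of $W$ is at most $e^{-W}$, so by \eqref{eq:mean} its integral over $[0,L]$ is at most $L+1$. Also $\int_\R U\le\pi^2(k+p)=aL_0^2/2$. Therefore
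\begin{equation}\label{eq:W}
0\le\int_0^L|W|\,dv\le\frac a2\,(L_0^2-L^2)+2(L+1).
\end{equation}
In particular $L\le L_0+C$, and so $L\asymp\sqrt k$.

Next we bound the integral in \eqref{eq:W} from below. Let $N=\max\{p,\lceil\sqrt k\,\rceil\}$. Cut $I=[L/3,2L/3]$ into $2N$ cells of length $\eta=L/(6N)\le C$. At least $N$ cells $(w_i,w_i+\eta)$ contain no atom. Fix $\psi_0\in C_c^\infty(0,1)$ with $\psi_0\ge0$ and integral $1$. Summing over the cells without atoms, set
\[
\psi(v)=\eta\sum_i\psi_0\Big(\frac{v-w_i}\eta\Big),\qquad
\chi(v)=\psi(v)+\int_0^\infty\frac{2\psi(v)-\psi(v+s)-\psi(v-s)}{4\sinh^2(s/2)}\,ds .
\]
The numerator is bounded in modulus by $C\min\{\eta,s^2/\eta\}$, and it vanishes for $s<\dist(v,I)$. Hence
\[
|\chi(v)|\le Ce^{-\dist(v,I)} .
\]
The expansion $1/(4\sinh^2(s/2))=\sum_{l\ge1}le^{-ls}$ shows that the Fourier transform of $\chi$ is that of $\psi$ multiplied by
\[
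1+\sum_{l\ge1}\frac{2\xi^2}{l^2+\xi^2}=\pi\xi\coth\pi\xi .
\]
By \eqref{eq:ghat}, $g*\chi=\pi^2\psi$. Thus $\int_\R\chi U=\pi^2\int\psi\,d\mu=0$. Second differences annihilate affine functions, so
\[
-\int_\R\chi W\,dv=\int_\R\psi(v)\,a(L-v)\,dv\ge\frac{aL}3\,N\eta^2=\frac{aL^3}{108N}.
\]
The part of the left side outside $[0,L]$ is at most $C(k+L)e^{-L/3}\le C$ in modulus. Hence $\int_0^L|W|\ge cL^3/N-C$. Insert this in \eqref{eq:W} and divide by $L_0+L\asymp\sqrt k$. We get $L_0-L\ge ck/N-C$, and $k/N\ge m/2$.

\smallskip
(ii) For each pair $(k,p)$ choose $r$ within a factor $2$ of the best error. By the upper bound already proved, $L\to\infty$. Fix $J\ge1$ and put $\Delta=L/(J+1)$.

The function $w\mapsto\int e^{-|v-w|/2}d\mu(v)$ has integral at most $8k$ over $\R$. So for $0\le i\le J$ there is $w_i\in[i\Delta,i\Delta+\sqrt L]$ at which it is at most $8k/\sqrt L$. For $1\le i\le J$ let $I_i=[w_{i-1},w_i)$, and let $N_i$ and $M_i$ be the number and the mass of the atoms in $I_i$. Then $|I_i|=(1+o(1))\Delta$, and by \eqref{eq:point},
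\[
U\ge(1+o(1))\,\frac J{J+1}\,a\Delta\,(J+1-i)\qquad\text{on }I_i .
\]

Move each atom outside $I_i$ to the nearest endpoint of $I_i$, and multiply its weight by $e^{-d/2}$, where $d$ is the distance moved. By \eqref{eq:g} the potential on $I_i$ does not decrease. The new measure has at most $N_i+2$ atoms and mass at most $M_i+16k/\sqrt L$. With $\tau_i=|I_i|/(N_i+2)$, Lemma \ref{l:equal} gives
\[
M_i+o(k)\ge(1+o(1))\,\frac J{J+1}\,\frac{a\Delta^2(J+1-i)}{\tau_i\phi(\tau_i)} .
\]
Let $\tau$ be the step function equal to $\tau_i$ between $(J-i)/J$ and $(J+1-i)/J$. We sum over $i$, using $\sum_iM_i\le k+p=(1+o(1))k$ and $\sum_iN_i\le p$. This gives
\[
k\ge(1+o(1))\Big(\frac J{J+1}\Big)^3aL^2\,\sK(\tau),\qquad p+2J\ge(1+o(1))\,\frac J{J+1}\,L\,\sP(\tau).
\]
Consequently
\[
(1+o(1))\Big(\frac J{J+1}\Big)^{3/2}\frac{aL}{\sqrt{ak}}\le\min\{s/\sP(\tau),\ \sK(\tau)^{-1/2}\}\le\Theta(s).
\]
Let $k\to\infty$ and then $J\to\infty$.

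\smallskip
(iii) By \eqref{eq:point} with $J=1$, we have $U\ge p$ on $[0,\ell]$, where $\ell=L-2(p+C_1)/a$. If $\ell\ge p$, Lemma \ref{l:equal} gives
\[
p\le\frac{2k}p\,\phi(\ell/p)\le C\,\frac kp\,e^{-\ell/(4p)} .
\]
In either case $L\le4p\ln(k/p^2)+Cp$, which is the required bound. This completes the proof of Theorem \ref{th:main}. \qed

\section{Concluding remarks}

The estimate of \cite{HLMMV} is the case $p=k$ of a bound in two parameters. As long as $p/\sqrt k\to\infty$, the best exponent depends to leading order only on $k+p$, so each matrix that is given up costs one more solve. When $p$ is of order $\sqrt k$, the gaps between the poles affect the leading term, and the loss is measured by $\Theta$. For still smaller $p$ the root-exponential rate is lost.

The results are theoretical, and no numerical tests are reported. The constants have not been optimized, so Corollary \ref{cor:cost} does not locate the tolerance at which repeated shifts begin to pay off. The approximants of Lemma \ref{l:even} are explicit interpolants, whereas the further saving in Lemma \ref{l:odd} requires a nonlinear minimization, as BURA does. Solves with the same matrix are sequential, and we do not claim that the partial fraction coefficients are positive. Rounding errors, inexact solves and shifts adapted to a particular matrix are not analysed here.

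\end{document}
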